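\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{mydef}{Definition}
\newtheorem{myprop}[mydef]{Proposition}
\newtheorem{mythm}[mydef]{Theorem}

\newcommand{\states}{\textup{States}}
\newcommand{\agt}{\textup{Agt}}
\newcommand{\act}{\textup{Act}}
\newcommand{\mov}{\textup{Mov}}
\newcommand{\tab}{\textup{Tab}}
\newcommand{\prop}{\textup{Prop}}
\newcommand{\val}{\textup{Val}}
\newcommand{\co}[1]{\langle\!\langle #1 \rangle\!\rangle}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Gl}{\mathbf{G}}
\newcommand{\Un}{\mathbin{\mathbf{U}}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\cont}{\mathsf{cont}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\flag}{\mathit{flag}}

\title{Alternating-time temporal logics with bounded memory:\\ divisibility, chains and antichains}
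\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vester's bounded-memory semantics for alternating-time temporal logic gives one logic for each number $k$ of memory states. We ask when every formula that is valid with $k$ memory states is also valid with $m$, and we answer this for $ATL^+$ and $ATL^*$ over finite games with a fixed number of players. With one player and complete information the inclusion holds exactly when $k$ divides $m$. With one player and incomplete information it holds exactly when $k\le m$. With two or more players it holds only when $k=m$, for both kinds of information. For complete information we also determine which sets occur as the set of memory bounds under which a formula is satisfiable. In particular, with complete information and two or more players, there is for each $m$ a formula that is valid under perfect recall and under every memory bound except $m$.
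\end{abstract}

\section{Introduction}

The meaning of a formula of $ATL$ or $ATL^*$ \cite{AHK02} depends on what the players observe and on what they remember \cite{Sch04}. Between memoryless and perfect recall semantics, Vester \cite{Ves13} placed an infinite sequence of semantics $F_1,F_2,\dots$, where $F_k$ gives each player a transducer with $k$ states. He compared them inside a given game, where the abilities of a coalition for a fixed $LTL$ objective grow with $k$. Each of these semantics also has its own validities, the laws of strategic ability that hold in all games. This raises the question of which laws survive when the memory bound is changed. One might expect the sets of validities to form a chain, as the abilities do. One might also expect them to coincide, since memory can be built into the states of a game.

We answer the question for $ATL^*$ and its fragment $ATL^+$ in the setting of \cite{Ves13}. Thus games are finite, the set of players is fixed, and a strategy must work from all states that a member of the coalition considers possible. No two bounds give the same logic, and the logics form a chain only for one player with incomplete information. For one player with complete information they are ordered by divisibility: every law for two memory states is a law for four and for six, but some fail for three. With at least two players they are pairwise incomparable. In the complete information case the reason is that a formula can measure the product of the memory bound and the size of a set of states, and a second player makes it possible to separate the two factors. This also lets us describe all \emph{memory spectra} for complete information, where the spectrum of a formula is the set of bounds under which it is satisfiable.

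The closest earlier work is by Bulling and Jamroga \cite{BJ14}, who proposed comparing semantics by their validities and did so for memoryless and perfect recall strategies. Among other things they showed that, with complete information, the memoryless validities of $ATL^*$ are strictly included in the perfect recall ones. In \cite{BLLM09} memory bounds are attached to the quantifiers of a logic with strategy contexts, and expressiveness and model-checking are studied. In \cite{AW09} the bounds concern the length of recall and the number of decisions. In \cite{GKR17} it is shown how many memory states suffice to recover perfect recall semantics for fragments of $ATL^+$. That memoryless quantification is sensitive to the identity of states was exploited, in the presence of strategy contexts, in \cite{LM13}. We also use two familiar devices: products of a game with a memory, and flower-shaped arenas as in the memory lower bounds of \cite{FH10}. To our knowledge the inclusions between the validities of the semantics $F_k$ have not been determined before.

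\section{Concurrent game structures and strategies}

We fix a set $\agt=\{1,\dots,n\}$ of players with $n\ge 1$, and a countably infinite set $\prop$ of propositions. Memory bounds $k,m,l$ are positive integers, and $\Z_k=\{0,\dots,k-1\}$.

\begin{mydef}
A concurrent game model with incomplete information (iCGM) is a tuple
$$\M=(\states,\agt,\act,\mov,\tab,(\sim_j)_{j\in\agt},\pi).$$
The sets $\states$ and $\act$ are finite and non-empty, and $\mov(s,j)\subseteq\act$ is the non-empty set of legal actions of player $j$ in $s$. The function $\tab$ maps a state and a tuple of legal actions to a state, and $\pi$ labels states with sets of propositions. Each $\sim_j$ is an equivalence relation on states such that $\mov(\cdot,j)$ is constant on its classes. If every $\sim_j$ is the identity, then $\M$ has complete information and is called a CGM.
\end{mydef}

The class $[s]_j$ is the \emph{observation} of player $j$ in $s$. An \emph{outcome} is an infinite sequence of states in which each step is made by a tuple of legal actions. A \emph{perfect recall strategy} chooses a legal action from the sequence of observations made so far.

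A \emph{$k$-memory strategy} is given by a set of $k$ memory states, an initial memory state, an update function $T$ and an output function $G$. With memory $\mu$ and observation $o$, the player performs the legal action $G(\mu,o)$ and enters the next round with memory $T(\mu,o)$. Memory states need not be reachable and can be renamed freely. Each member of a coalition has a memory of his own, and players outside the coalition are unrestricted. The $1$-memory strategies are the memoryless ones.

\section{$ATL/ATL^+/ATL^*$ with bounded-memory semantics}

The state formulas $\varphi$ and path formulas $\psi$ of $ATL^*$ are
$$\varphi ::= p \mid \neg\varphi \mid \varphi\vee\varphi \mid \co{A}\psi
\qquad\qquad
\psi ::= \varphi \mid \neg\psi \mid \psi\vee\psi \mid \X\psi \mid \psi\Un\psi$$
with $p\in\prop$ and $A\subseteq\agt$. The operators $\F$ and $\Gl$ are the usual abbreviations. In $ATL^+$ temporal operators are applied only to state formulas. In $ATL$, moreover, the path formula under a quantifier has the form $\X\varphi$, $\Gl\varphi$ or $\varphi\Un\varphi'$.

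Boolean and temporal operators have their standard meaning, and a state formula holds on an outcome if it holds in its first state. The \emph{start states} of $A$ at $s$ are the elements of $\{s\}\cup\bigcup_{j\in A}[s]_j$. We put $\M,s\models_k\co{A}\psi$ if the members of $A$ have $k$-memory strategies such that every outcome from a start state that is consistent with them satisfies $\psi$. This is the relation $\models_{iF_k}$ of \cite{Ves13}, and on CGMs it is $\models_{IF_k}$. Using perfect recall strategies instead gives $\models_R$.

We list $s$ among the start states so that $\A=\co{\emptyset}$ is the universal path quantifier. We write $\E\X\varphi$ for $\neg\A\X\neg\varphi$ and $\K_j\varphi$ for $\co{j}(\varphi\Un\varphi)$. For any memory bound, $\K_j\varphi$ says that $\varphi$ holds throughout $[s]_j$. Similarly, $\co{j}\X\varphi$ says that one action of player $j$ \emph{forces} $\varphi$ in the next round from all of $[s]_j$.

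\begin{mydef}
For a logic $L$, the set $\val^i_k(L)$ consists of the state formulas of $L$ that hold under $\models_k$ in all states of all iCGMs with players $\agt$. The set $\val^I_k(L)$ is defined in the same way with CGMs, and $\val^I_R(L)$ with CGMs and $\models_R$. The memory spectrum of a state formula is the set of all $k$ such that it holds under $\models_k$ in some state of some CGM.
\end{mydef}

\section{Validities}
\label{sec:val}

\begin{mythm}
\label{thm:main}
Let $L\in\{ATL^+,ATL^*\}$ and $X\in\{I,i\}$. Then $\val^X_k(L)\subseteq\val^X_m(L)$ if and only if $k$ and $m$ satisfy the condition in Figure~\ref{fig:main}. The entry for one player with incomplete information also holds for $L=ATL$.
\end{mythm}

\begin{figure}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & Complete information ($X=I$) & Incomplete information ($X=i$)\\
\hline
$n=1$ & $k$ divides $m$ & $k\le m$\\
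\hline
$n\ge 2$ & $k=m$ & $k=m$\\
\hline
\end{tabular}
\end{center}
\caption{When every validity for $k$ memory states is a validity for $m$ memory states}
\label{fig:main}
\end{figure}

For $ATL$ with complete information all the semantics agree \cite{Sch04,Ves13}, so the left column does not extend to $ATL$. We prove the left column in Section~\ref{sec:complete} and the right column in Section~\ref{sec:incomplete}. We often use the inclusion in its dual form: every formula satisfiable under $\models_m$ is satisfiable under $\models_k$. The rest of this section contains two simple tools.

\subsection{Large bounds}

The first tool is well known, see \cite{AHK02,Ves13,GKR17}. We include the argument because we need the bound to be independent of the game.

\begin{myprop}
\label{prop:large}
For each $ATL^*$ state formula $\varphi$ there is a number $N(\varphi)$ such that, for $k\ge N(\varphi)$, the relations $\models_k$ and $\models_R$ agree on all state subformulas of $\varphi$ in all CGMs.
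\end{myprop}

\begin{proof}
For a subformula $\co{A}\psi$, read $\psi$ as an $LTL$ formula over its maximal state subformulas. It is recognized by a deterministic parity automaton \cite{VW94,Pit07}. Let $N(\varphi)$ bound the sizes of these automata, and argue by induction on subformulas. The product of a CGM with the automaton for $\psi$ is a parity game in which $A$ moves first in each round. Such games are positionally determined \cite{EJ91}. So if $A$ wins with perfect recall, it wins when each member stores only the state of the automaton. The converse is immediate.
\end{proof}

\subsection{Moving memory into the game}

Call a map $f$ from the states of $\M'$ onto the states of $\M$ a \emph{projection} if it preserves labels and maps the outcomes from each state $x$ onto the outcomes from $f(x)$. When we prove by induction that $x$ and $f(x)$ satisfy the same formulas under two given semantics, only the case $\co{A}\psi$ with $A\neq\emptyset$ needs an argument.

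Let $\M[l]$ have the states $(s,c)$ with $s\in\states$ and $c\in\Z_l^n$. We call $c_j$ the register of player $j$. An action of player $j$ consists of an action of $\M$ and a new value for his register. The first component moves as in $\M$ and determines the label. Player $j$ observes $[s]_j$ and $c$. Then $(s,c)\mapsto s$ is a projection, and $\M[l]$ is a CGM if $\M$ is.

\begin{myprop}
\label{prop:reg}
Let $\varphi$ be an $ATL^*$ state formula and $k\ge1$.
\begin{enumerate}
\item If $n=1$ and $\M$ is an iCGM, then $\M[l],(s,c)\models_k\varphi$ if and only if $\M,s\models_{kl}\varphi$.
\item If $\M$ is a CGM and $l\ge N(\varphi)$, then $\M[l],(s,c)\models_k\varphi$ if and only if $\M,s\models_R\varphi$.
\end{enumerate}
\end{myprop}

\begin{proof}
(1) A $k$-memory strategy in $\M[l]$ maps a memory state, a register value and an observation of $\M$ to an action of $\M$, a new memory state and a new register value. This is the same thing as a strategy in $\M$ with memory $\Z_k\times\Z_l$. All start states at $(s,c)$ have register value $c$, and every $kl$-memory strategy can be renamed to have initial memory $(0,c)$. Corresponding strategies have corresponding outcomes.

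(2) Suppose that a subformula $\co{A}\psi$ holds at $s$ under $\models_R$. By Proposition~\ref{prop:large} there are $l$-memory witnesses, and we may assume that player $j$ starts with memory $c_j$. Keeping the memories in the registers gives memoryless witnesses in $\M[l]$.

Conversely, take witnesses in $\M[l]$ at $(s,c)$. From a history of $\M$, each member of $A$ can compute the register values that result if $A$ follows these witnesses and all other players write $0$. Playing the $\M$-component of the prescribed actions gives perfect recall strategies in $\M$. Each of their outcomes is the projection of an outcome of the witnesses.
\end{proof}

\section{Complete information games}
\label{sec:complete}

\subsection{A formula that measures memory}

Proposition~\ref{prop:reg} shows that a game can multiply the memory of a single player by an integer. We now construct a formula whose models must supply an integer factor when $n=1$, and the factor $1$ when $n\ge2$.

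Fix $m$ and let $r=\min(n,2)$. The directed graph $\Gamma$ has a hub $h$ and, for each $0\le i\le m$,
\begin{itemize}
\item a tree with a vertex $t_{i,u}$ for each word $u$ over $\Z_m$ of length at most $r$, and edges $t_{i,u}\to t_{i,ua}$ for $|u|<r$ and $a\in\Z_m$;
\item a flower $P_i=\{z_i,p_{i,0},\dots,p_{i,m}\}$, with edges in both directions between its centre $z_i$ and each petal $p_{i,j}$;
\item the edges $h\to t_{i,\varepsilon}$ and $z_i\to h$, and an edge from each leaf of the tree to $z_i$.
\end{itemize}
This graph is strongly connected. Let $C_i$ consist of $h$, $z_i$ and the vertices of the $i$th tree. We use the vertices as propositions, and a set of vertices stands for its disjunction. The $ATL^+$ formula $\varphi_m$ is $h\wedge\A\Gl\chi$, where $\chi$ is the conjunction of the following formulas.
\begin{enumerate}
\item[(a)] $\neg(v\wedge w)$ for $v\ne w$; $v\to\E\X w$ for each edge $(v,w)$; and $v\to\neg\E\X w$ for every other pair of vertices.
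\item[(b)] $v\to\neg\co{\agt}\bigwedge_{w\in U}\F w$, for $v\in\{h,z_0,\dots,z_m\}$ and each set $U$ of $m+1$ successors of $v$.
\item[(c)] $z_i\to\co{\agt}\big(\Gl(P_i\setminus\{p_{i,j}\})\wedge\bigwedge_{j'\ne j}\F p_{i,j'}\big)$, for all $i$ and $j$.
\item[(d)] $z_i\to\co{1,\dots,r}\big(\Gl C_i\wedge\bigwedge_{|u|=r}\F t_{i,u}\big)$, for all $i$.
\end{enumerate}

\begin{myprop}
\label{prop:measure}
The memory spectrum of $\varphi_m$ is the set of divisors of $m$ if $n=1$, and it is $\{m\}$ if $n\ge2$.
\end{myprop}

\begin{proof}
We first satisfy $\varphi_m$ under $\models_m$. Turn $\Gamma$ into a CGM in which each vertex is labeled by itself. The successor is chosen by player $|u|+1$ at $t_{i,u}$ when $|u|<r$, and by player 1 everywhere else. Then (a) is clear. In (b), a vertex $w\in U$ can be reached from $v$ only by using the edge $v\to w$, and an $m$-memory strategy of player 1 uses at most $m$ edges out of $v$. For (c), player 1 stores the next of the $m$ petals to be visited. For (d), player $j\le r$ stores the $j$th letter of a word in $\Z_m^r$ and plays it at his level of the tree. At a leaf $t_{i,u}$ these players all see $u$, and each stores his letter of the next word in a fixed cyclic order. So $m$ is in the spectrum. For $n=1$, so are its divisors, by Proposition~\ref{prop:reg}(1).

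Now let $\M$ be any CGM with $\M,s\models_k\varphi_m$. Consider the graph of those states that are reachable from $s$ and labeled by a vertex of $\Gamma$. Let $D$ be a bottom strongly connected component of this graph. By (a), each state of $D$ has one vertex as label and the edges of $D$ lie over edges of $\Gamma$. Also, each path of $\Gamma$ from $v$ can be followed in $D$ from each $v$-state of $D$. Let $H_i$ be the set of $h$-states of $D$ with a $z_i$-predecessor in $D$.

\medskip\noindent
\emph{Step 1: Any two $z_i$-states of $D$ are joined, in both directions, by paths of $P_i$-states.}

Take a simple path in $D$ from a $z_i$-state $x$ to another $z_i$-state $x'$, with no $z_i$-state in its interior. We show that some path of $P_i$-states leads from $x'$ back to $x$. This suffices because $D$ is strongly connected.

The interior of the path is either a single $p_{i,j}$-state, or it begins with an $h$-state and contains no $P_i$-state. In the second case put $j=0$. Take the strategies that (c) provides at $x'$ for this $j$, and let $\rho$ be their unique outcome. It avoids the interior of the path. Suppose that it also avoids $x$. Change the strategies at $x$ and at the interior states, so that there the players follow the path and leave their memories unchanged. The outcome from $x$ now reaches $x'$ with the initial memories and continues as $\rho$. It visits $m$ petal labels along $\rho$, and before that either $h$ or $p_{i,j}$. This contradicts (b). Hence $x$ lies on $\rho$, which consists of $P_i$-states.

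\medskip\noindent
\emph{Step 2: $k^r|H_i|\ge m^r$ for every $i$.}

Take the strategies that (d) provides at a $z_i$-state of $D$, and give the remaining players arbitrary memoryless strategies. The outcome stays in $D$. Its labels repeatedly run through $z_i$, $h$ and a branch of the $i$th tree, so all its $h$-states lie in $H_i$. At an $h$-state, the state and the memories of players $1,\dots,r$ determine the rest of the outcome, and in particular the next leaf. There are at most $k^r|H_i|$ such combinations, and all $m^r$ leaves occur.

\medskip\noindent
\emph{Step 3: $k|H_i|\le m$ for some $i$.}

Suppose that $k|H_i|>m$ for all $i$. Choose an $h$-state $y_0\in D$ and then $y_{i+1}\in H_i$ for $i=0,\dots,m-1$, so that no state is chosen more than $k$ times. This is possible because at most $m$ choices precede each choice. From $y_i$ go through the $i$th tree to a $z_i$-state. By Step 1, continue along a simple path of $P_i$-states to a predecessor of $y_{i+1}$, and then to $y_{i+1}$. From $y_m$ go to a $t_{m,\varepsilon}$-state. In the resulting finite path $x_0x_1\dots$ each $h$-state occurs at most $k$ times and every other state at most once.

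Let $\mu_a\in\Z_k$ be the number of occurrences of $x_a$ before position $a$. The pairs $(\mu_a,x_a)$ are distinct. We can therefore let every player, with memory $\mu_a$ in state $x_a$, play his part of a move to $x_{a+1}$ and store $\mu_{a+1}$. With initial memory $0$, these are $k$-memory strategies whose outcome from $y_0$ visits all $m+1$ successors of $h$. This contradicts (b).

\medskip
Take $i$ as in Step 3. If $n=1$, Step 2 gives $k|H_i|=m$, so $k$ divides $m$. If $n\ge2$, then $m^2\le k^2|H_i|\le km$. Thus $m\le k\le k|H_i|\le m$.
\end{proof}

\subsection{Memory spectra}

\begin{mythm}
\label{thm:spectra}
Let $L\in\{ATL^+,ATL^*\}$. With complete information, the memory spectra of $L$ formulas are the set of all positive integers together with
\begin{enumerate}
\item the finite sets that are closed under taking divisors, if $n=1$;
\item all finite sets of positive integers, if $n\ge2$.
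\end{enumerate}
A formula has an infinite spectrum exactly when it is satisfiable in a CGM under $\models_R$.
\end{mythm}

\begin{proof}
If $\varphi$ is satisfiable under $\models_R$, then every $k$ is in its spectrum by Proposition~\ref{prop:reg}(2). If not, its spectrum lies below $N(\varphi)$ by Proposition~\ref{prop:large}. For $n=1$, spectra are closed under divisors by Proposition~\ref{prop:reg}(1). Conversely, a finite set $S$ of the stated kind is the spectrum of $\bigvee_{m\in S}\varphi_m$ by Proposition~\ref{prop:measure}, and the set of all positive integers is the spectrum of a tautology.
\end{proof}

We have $\val^I_k(L)\subseteq\val^I_m(L)$ exactly when every spectrum containing $m$ contains $k$. So Theorem~\ref{thm:spectra} gives the left column of Figure~\ref{fig:main}. It also shows that $\val^I_R(L)=\bigcup_k\val^I_k(L)$, and $\neg\varphi_k$ shows that each $\val^I_k(L)$ is a proper subset of this union. For $n\ge2$, the formula $\neg\varphi_m$ is valid on CGMs under perfect recall and under every bound other than $m$.

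\section{Incomplete information games}
\label{sec:incomplete}

The proof of Proposition~\ref{prop:measure} used that strategies for all players have a single outcome. This fails when there are several start states, so different arguments are needed.

\subsection{More memory gives new validities}

\begin{myprop}
\label{prop:more}
If $n\ge1$ and $k>m$, then $\val^i_k(ATL)\not\subseteq\val^i_m(ATL)$.
\end{myprop}

\begin{proof}
For $c\in\Z_k$ let $\gamma_c=\K_1\A\X\big(\co{1}\X q_c\wedge\A\X(q_c\to p)\big)$, and consider
$$\Big(\K_1\A\X\bigvee_{c\in\Z_k}\gamma_c\Big)\ \to\ \co{1}\F p .$$
The truth of $\gamma_c$ depends only on the observation of player 1. Let him store some $c$ such that $\gamma_c$ holds, whenever there is one. With memory $c$, let him force $q_c$ whenever he can. If the premise holds, he stores a suitable $c$ in the second round and forces $q_c$ in the third, which leads to $p$. So the formula is valid under $\models_k$.

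For a countermodel take states $u_c\to v_c\to w_c$ for $c\in\Z_k$. Player 1 has one observation for all $u_c$, one for all $w_c$, and a separate one for every other state. His action $d\in\Z_k$ leads from $w_c$ to a sink labeled $q_d$, which is also labeled $p$ if $d=c$. There are no other labels or choices. The premise holds at $u_0$. The conclusion requires $k$ different actions on one observation, which is impossible with $m$ memory states.
\end{proof}

\subsection{One player keeps his validities when memory grows}

With hidden state, a one-player game can turn $k$ memory states into exactly $m$, whether or not $k$ divides $m$.

\begin{myprop}
\label{prop:chain}
Let $n=1$ and $k\le m$. For every iCGM $\M$ there are an iCGM $\M'$ and a projection $f$ from $\M'$ to $\M$ such that, for all states $y$ of $\M'$ and all $ATL^*$ state formulas $\varphi$,
$$\M',y\models_k\varphi\quad\text{if and only if}\quad\M,f(y)\models_m\varphi .$$
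\end{myprop}

The new game runs an $m$-memory strategy on behalf of the player, out of his sight. It does so only while he quotes a $k$-valued password that is issued anew in every round. Remembering the password takes up his own memory, so he cannot add it to the memory supplied by the game. The difficulty is that nested quantifiers let a strategy begin in any state, while the player has no spare memory state with which to recognize the first round. The names in the construction deal with this.

\begin{proof}
The cases $k=1$ and $k=m$ follow from Proposition~\ref{prop:reg}(1), so let $2\le k<m$. We first build a game $\mathcal N$ in which an action may have several possible successors, and remove this non-determinism at the end.

Let $O$ be the set of observations of $\M$. Let $\Sigma$ be the finite set of strategies $\sigma=(T_\sigma,G_\sigma)$ in $\M$ with memory $\Z_m$ and initial memory $0$. Fix a set $B$ of $m|O|+2$ \emph{names}. A \emph{key} is a function $e:B\times\Z_k\to\Z_k$, and a \emph{tag} is a pair $(b,e)$ of a name and a key. A \emph{record} is either $\bot$ or a tuple $(\sigma,b,i,c)\in\Sigma\times B\times\Z_k\times\Z_m$. We call $b$ its name, $i$ its password and $c$ its content.

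A state of $\mathcal N$ consists of a state $s$ of $\M$, a record and a tag $(b,e)$. It has the label of $s$. The player observes $(o,b,e)$, where $o=[s]_1$, and has the following actions.
\begin{itemize}
\item $\start(\sigma)$, for each $\sigma\in\Sigma$ with $T_\sigma(0,o)<k$. It performs $G_\sigma(0,o)$ in $\M$ and writes the record $(\sigma,b,c,c)$, where $c=T_\sigma(0,o)$.
\item $\cont(b',i)$, for $b'\in B$ and $i\in\Z_k$. It is \emph{accepted} if the current record has the form $(\sigma,b',i,c)$. It then performs $G_\sigma(c,o)$ in $\M$ and writes $(\sigma,b',e(b',i),T_\sigma(c,o))$. If it is not accepted, any legal action of $\M$ may be performed and any record may be written.
\end{itemize}
The next tag is arbitrary, with one restriction:
\begin{equation}
\text{after a record $(\sigma,b',0,c)$ with $c\neq0$ is written, the next tag does not have the name $b'$.}\tag{$*$}
\end{equation}
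Fix an observation $(o_0,b_0,e_0)$ of $\mathcal N$.

\medskip\noindent
\emph{Claim 1: For each $m$-memory strategy $\sigma$ in $\M$ there is a $k$-memory strategy in $\mathcal N$ whose outcomes from states with observation $(o_0,b_0,e_0)$ all project to outcomes of $\sigma$.}

Rename memory states so that $\sigma\in\Sigma$ and $T_\sigma(0,o_0)\in\{0,1\}$. The player has memory $i\in\Z_k$, initially $0$. If he observes $(o,b,e)$ and $(i,o,b)=(0,o_0,b_0)$, he plays $\start(\sigma)$ and stores $T_\sigma(0,o_0)$. Otherwise he plays $\cont(b_0,i)$ and stores $e(b_0,i)$. By induction, after every round the record is $(\sigma,b_0,i,c)$, where $i$ is his memory and $c$ is the memory of $\sigma$ after the projected history. Indeed, his $\cont$ actions are all accepted. If he plays $\start(\sigma)$ after the first round, then $c=0$ by $(*)$, so this action also agrees with $\sigma$.

\medskip\noindent
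\emph{Claim 2: For each $k$-memory strategy $\zeta$ in $\mathcal N$ there is an $m$-memory strategy $\tau$ in $\M$ whose outcome from each $s\in o_0$ is the projection of an outcome of $\zeta$ from $(s,\bot,(b_0,e_0))$. The states and actions of the latter outcome form an ultimately periodic sequence.}

Let $\zeta$ have memory $\Z_k$ and initial memory $0$. The strategy $\tau$ will have memory $\Z_m$ and initial memory $0$. Its memory $x$ will correspond to the memory $\bar x$ of $\zeta$, where $\bar x=x$ for $x<k$ and $\bar x=0$ otherwise. To each pair $(x,o)\in\Z_m\times O$ we assign one or several tags, all of which make $\zeta$ play the same action $\alpha(x,o)$ when it has memory $\bar x$ and sees $o$.

The pair $(0,o_0)$ gets the tag $(b_0,e_0)$. Call any other pair $(x,o)$ \emph{continuing} if there are a name $b\ne b_0$, an action $\cont(b',i)$ and keys $e^0,\dots,e^{k-1}$ with $e^j(b',i)=j$, such that $\zeta$ with memory $\bar x$ answers every $(o,b,e^j)$ by $\cont(b',i)$. For each continuing pair fix such data. Its tags are the $(b,e^j)$, and $\mu_j$ denotes the memory that $\zeta$ stores on the $j$th of them.

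So far at most $m|O|$ actions have been fixed. Choose a name $b^*\ne b_0$ that is not the argument of any $\cont$ action among them. Let $(x,o)$ be one of the remaining pairs. As it is not continuing, for each $(b',i)$ there is a value $e^*(b',i)\in\Z_k$ with the following property: no key $e$ with $e(b',i)=e^*(b',i)$ makes $\zeta$, with memory $\bar x$, answer $(o,b^*,e)$ by $\cont(b',i)$. The function $e^*$ is itself a key, so $\zeta$ answers $(o,b^*,e^*)$ by a $\start$ action. The pair gets the tag $(b^*,e^*)$. For pairs with a single tag, $\mu$ denotes the memory that $\zeta$ stores.

Suppose first that $\alpha(0,o_0)=\start(\sigma_0)$. We define $\tau$ at $(x,o)$ and say at the same time how such a round is lifted to $\mathcal N$.
\begin{enumerate}
\item[(i)] If $\alpha(x,o)=\start(\sigma)$, then $\tau$ plays $G_\sigma(0,o)$ and stores $\mu$. In the lift the tag of the pair is shown, and the record is written as prescribed.
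\end{enumerate}
Otherwise the pair is continuing, with $\alpha(x,o)=\cont(b',i)$. Put $c=i$ if $x<k$, and $c=x$ if $x\ge k$. Let $c'=T_{\sigma_0}(c,o)$. Then $\tau$ plays $G_{\sigma_0}(c,o)$. In the lift the tag $(b,e^j)$ is shown and the record $(\sigma_0,b_0,j,c')$ is written. The index $j$ and the new memory of $\tau$ are as follows.
\begin{enumerate}
\item[(ii)] If $c'<k$, then $j=c'$ and $\tau$ stores $\mu_j$.
\item[(iii)] If $c'\ge k$ and $\mu_0,\dots,\mu_{k-1}$ are distinct, then $j$ is the index with $\mu_j=0$, and $\tau$ stores $c'$.
\item[(iv)] If $c'\ge k$ and they are not distinct, fix $j_1\ne j_2$ with $\mu_{j_1}=\mu_{j_2}$, and let $\tau$ store this value. In the lift, look at the action assigned to the pair of the next round. Choose $j\in\{j_1,j_2\}$ with $j\ne i'$ if that action is $\cont(b'',i')$, and with $j\ne0$ if it is a $\start$ action.
\end{enumerate}
Only the lift looks ahead in (iv), so $\tau$ is a well-defined $m$-memory strategy. In all four cases, if $\tau$ stores $x'$ then $\zeta$ stores $\bar x'$. Hence the lift follows $\zeta$. It remains to check that it obeys the rules of $\mathcal N$.

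A $\cont$ action that is not accepted allows any action and record. Suppose that $\cont(b',i)$ is accepted at the pair $(x,o)$. Since $b'\ne b^*$, the current record was written at the pair $(0,o_0)$ or by one of (ii)--(iv). So it has the form $(\sigma_0,b_0,i,\tilde c)$. The choice of $j$ excludes (iv). If it was written at $(0,o_0)$ or by (ii), then $\tilde c=i$ and $x<k$. If it was written by (iii), then $\tilde c=x\ge k$. In both cases $\tilde c=c$. As $e^j(b',i)=j$, the lift performs the prescribed action and writes the prescribed record.

As for $(*)$, password and content can differ only after (iii) or (iv), where the record has the name $b_0$. This name is shown only at the pair $(0,o_0)$. That pair cannot follow (iii), and if it follows (iv) then the password is not $0$.

Suppose next that $\alpha(0,o_0)$ is a $\cont$ action. Use (i) as before. At a pair with a $\cont$ action, let $\tau$ play a fixed legal action and store what $\zeta$ stores on one fixed tag of the pair. The lift shows that tag and writes $\bot$. Every other record that occurs has the name $b^*$ and a password equal to its content. So no $\cont$ action is ever accepted, and $(*)$ holds.

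In both cases, the pair formed by the memory of $\tau$ and the state of $\M$ evolves deterministically in a finite set. It determines the lifted action of the current round and the lifted state of the next. So the lift is ultimately periodic, which proves Claim 2.

\medskip
We now remove the non-determinism. A \emph{resolver} is a function that selects a possible successor for each state and legal action of $\mathcal N$. Each lift in Claim 2 is produced by an ultimately periodic sequence of resolvers. Choose one such sequence for each of the finitely many choices of $(o_0,b_0,e_0)$, $\zeta$ and $s$. The set $\Xi$ of all suffixes of the chosen sequences is finite. The states of $\M'$ are the pairs $(v,\xi)$ of a state of $\mathcal N$ and a sequence $\xi=\xi_0\xi_1\ldots\in\Xi$, with the label, observation and actions of $v$. An action $\alpha$ leads to $(\xi_0(v,\alpha),\xi_1\xi_2\ldots)$. Let $f$ return the $\M$-component of $v$.

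Every legal action of $\M$ is performed by some $\start$ action, whatever the record and the resolver. Hence $f$ is a projection. Consider the inductive step for $\co{1}\psi$ at a state $y$ with observation $(o_0,b_0,e_0)$. Claim 1 turns a witness at $f(y)$ into a witness at $y$. Claim 2 turns a witness at $y$ into a witness at $f(y)$, since by the choice of $\Xi$ each lift is realized in $\M'$ from a state with the same observation as $y$.
\end{proof}

Propositions~\ref{prop:more} and~\ref{prop:chain} give the upper right entry of Figure~\ref{fig:main} for $ATL$, $ATL^+$ and $ATL^*$.

\subsection{With two players, less memory gives new validities}

\begin{myprop}
\label{prop:less}
If $n\ge2$ and $k<m$, then $\val^i_k(ATL^+)\not\subseteq\val^i_m(ATL^+)$.
\end{myprop}

If player 1 sees his initial observation again and both players are back in their initial memory states, then the coalition behaves as if it had just started. A suitable objective rules this out. The players can then be asked to report on their memories, and the reports must show that they were not both back at the start. We arrange the reports so that they are always possible with $k$ memory states, but not with $m$.

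\begin{proof}
We use finite-valued variables, encoded by propositions in such a way that every state gives each variable exactly one value:
$$t\in\Z_6,\quad c_1,y_2\in\Z_m,\quad c_2\in\Z_m\setminus\{0\},\quad y_1\in\Z_{m+1},\quad d,g,z\in\Z_k,\quad q,w\in\Z_2 .$$
We call $t$ the \emph{phase}. Informally, $c_j$ is a message for player $j$ and $y_j$ is his answer, $d$ is a shift, $g$ is a guess of the shift supplied by the game, and $w,z$ are the reports. Let $\Phi$ be the conjunction, over all applicable values $a,a'$, of
\begin{align*}
t=a&\ \to\ \A\X\,(t=\min(a+1,5)),\\
t=1\wedge d=a&\ \to\ \K_2(t=1\wedge d=a),\\
t=2\wedge g=a&\ \to\ \K_1(t=2)\wedge\K_2(t\in\{0,2\}\wedge g=a),\\
t=3&\ \to\ \K_1(t=3)\wedge\K_2(t=3)\wedge\co{1}\X(w=a)\wedge\co{2}\X(z=a').
\end{align*}
On an outcome we read $c_1,c_2,d$ in phase 1, $g$ in phase 2, $y_1,y_2$ in phase 3, and $w,z$ in phase 4. A hat marks the value read. For example, $\hat g=a$ abbreviates $\F(t=2\wedge g=a)$, and an equation between two such values is a disjunction over their common value. Let $\ok$ be $\hat y_1=\hat c_1\wedge\hat y_2=\hat c_2$. Let $\flag$ be $\hat y_1=m$ if $k=1$, and $\hat w=1$ if $k\ge2$. Define
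\begin{align*}
\psi&=(t=2\to\hat y_2=0)\ \wedge\ (t=0\to\ok),\\
\psi'&=(q=1\to\flag)\ \wedge\ \Big(t=0\to\big((\hat g=\hat d\to\ok)\wedge(\hat z=\hat d\to\neg\flag)\big)\Big),
\end{align*}
where $t$ and $q$ refer to the first state of the outcome. Our $ATL^+$ formula is the implication with premise
$$t=2\ \wedge\ g=0\ \wedge\ \K_2(q=0)\ \wedge\ \co{1}\X(y_1=m)\ \wedge\ \K_1\A\Gl\Phi\ \wedge\ \K_2\A\Gl\Phi\ \wedge\ \co{1,2}\psi$$
and conclusion $\co{1,2}\psi'$.

\medskip\noindent
\emph{The formula is valid under $\models_k$.}
Suppose that the premise holds at $s$. Take witnesses $(T_j,G_j)$ for $\psi$ with memory $\Z_k$ and initial memory $0$, and call them the old strategies. The formula $\Phi$ holds along all outcomes from start states. All of $[s]_1$ has phase 2, so start states of phase 0 lie in $[s]_2$. Start states with $q=1$ lie in $[s]_1$. We have the following.
\begin{quote}
$(\dagger)$\quad If an old outcome $\rho_0\rho_1\rho_2\dots$ begins in a start state of phase 0 and $\rho_2\in[s]_1$, then the two players do not both reach $\rho_2$ with memory $0$.
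\end{quote}
Otherwise $\rho_2\rho_3\dots$ would be an old outcome from a start state of phase 2. Then $\psi$ would require the value of $y_2$ in $\rho_3$ to be both $0$ and $\hat c_2\ne0$.

Let $k=1$. Change the strategy of player 1 so that he forces $y_1=m$ on $[s]_1$. Outcomes from start states with $q=1$ then satisfy $\flag$. By $(\dagger)$, an outcome from a start state of phase 0 agrees with an old outcome up to phase 3. So it satisfies $\ok$, and therefore $\neg\flag$.

Let $k\ge2$ and put $u=T_2(0,[s]_2)$. We change the strategies on the following observations, with arithmetic modulo $k$.
\begin{itemize}
\item On an observation contained in phase 2, player 1 plays his old action. He stores $1$ if his memory is $0$ and the observation is $[s]_1$, and stores $0$ otherwise.
\item On an observation contained in phase 3, player 1 with memory $\mu\in\{0,1\}$ forces $w=\mu$, if he can.
\item On an observation where $t=1$ and $d=a$ throughout, player 2 plays his old action and stores the result of his old update plus $a$.
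\item On an observation $o$ where $t\in\{0,2\}$ and $g=a$ throughout, player 2 with memory $\mu$ plays $G_2(\mu-a,o)$ and stores $\mu+u$.
\item On an observation contained in phase 3, player 2 with memory $\mu$ forces $z=\mu-u$, if he can.
\end{itemize}
Outcomes from start states with $q=1$ satisfy $\flag$. Consider an outcome from a start state of phase 0. The first observation of player 2 is $[s]_2$, to which the fourth rule applies with $a=0$. So his first action and update are the old ones. It follows that the outcome agrees with an old outcome up to phase 2. There player 1 has his old memory, and player 2 has memory $\nu+\hat d$, where $\nu$ is his old memory.

If $\hat g=\hat d$, both play their old actions in phase 2, so $\ok$ holds. In any case $\hat z=\nu+\hat d$. If $\hat z=\hat d$, then $\nu=0$, so by $(\dagger)$ player 1 stores $0$ and $\flag$ fails. Thus the new strategies ensure $\psi'$.

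\medskip\noindent
\emph{The formula is not valid under $\models_m$.}
Take as states all tuples $(t,c_1,c_2,d,g',q,y_1,y_2,w,z)$, where $g'\in\Z_k$. The value of $g$ is $g'$ in phase 2 and $0$ otherwise. In each round player 1 chooses the next values of $y_1,w$ and player 2 those of $y_2,z$. The phase increases until it reaches 5, and the other components stay fixed. Further players have a single action and observe everything. Player 1 observes $t$, and in phase 1 also $c_1$. Player 2 observes $q$, $g$ and $t$, except that phases 0 and 2 look alike to him; in phase 1 he also observes $c_2$ and $d$.

Let $s$ be a state with $t=2$ and $g=q=0$. The premise holds at $s$. In particular, $\psi$ is ensured when each player $j\in\{1,2\}$ starts with memory $0$, stores $c_j$ in phase 1, and always writes his memory to $y_j$.

Suppose that $m$-memory strategies ensure $\psi'$. The values $\hat y_1$ and $\hat w$, and hence $\flag$, depend only on the memory with which player 1 enters phase 2. There are start states with $t=2$ and $q=1$, so his initial memory produces $\flag$.

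All states with $t=q=0$ are start states, and we now consider the outcomes from these. The memory with which player 1 enters phase 2 is a function of $c_1$. It is injective, since $\hat y_1=c_1$ when $g'=d$. As $c_1$ has $m$ values, one of them leads to his initial memory. Fix this value. Then $\flag$ holds, and so $\hat z\ne d$, for all $c_2$, $d$ and $g'$.

Let $x(c_2,d)$ be the memory with which player 2 enters phase 2. This memory and $g'$ determine $\hat y_2$ and $\hat z$. We count the distinct pairs $(x(c_2,d),d)$. For fixed $d$ the map $c_2\mapsto x(c_2,d)$ is injective, since $\hat y_2=c_2$ when $g'=d$. So there are $k(m-1)$ pairs. On the other hand, no memory state is paired with the value $\hat z$ that it produces for $g'=0$. So there are at most $m(k-1)$ pairs. This gives $m\le k$, a contradiction.
\end{proof}

Propositions~\ref{prop:more} and~\ref{prop:less} give the lower right entry of Figure~\ref{fig:main}. This completes the proof of Theorem~\ref{thm:main}.

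\section{Concluding Remarks}

For $ATL^+$ and $ATL^*$ we have determined how the validities depend on the memory bound, for every fixed number of players and both kinds of information. Within a single game, bounded memory lies between no memory and perfect recall. For validities this picture fails: with complete information and two or more players, a law can hold at both extremes and break down at exactly one bound in between. A proof system for one of these bounds therefore cannot be both sound and complete and remain sound for another.

Two questions are left open. For plain $ATL$ with incomplete information and $n\ge2$, Proposition~\ref{prop:more} shows that the logics are pairwise distinct, but we do not know whether they form a chain. The formula of Proposition~\ref{prop:less} needs an objective that depends on the first state of the outcome. We have also not characterized the analogue of memory spectra for incomplete information and $n\ge2$, where Proposition~\ref{prop:large} is not available.

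\end{document}
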